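# One Newton Step per Proximal Iteration: Linear Convergence and Cost-Independent Termination of PINS for Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The PINS method of Wu, Liang and Yang solves discrete optimal transport by entropic proximal iterations, treating each subproblem with Sinkhorn sweeps and sparse Newton steps. Its convergence theorem assumes summable subproblem errors and does not bound the work needed to attain them. We remove this assumption and bound the work. With a fixed stopping test, PINS converges R-linearly for all costs, marginals and proximal parameters. After a number of outer iterations that depends on neither the cost nor the parameter, it takes exactly one Newton step per iteration. With an adaptive parameter and a standard perturbation of the marginals, it takes one step per iteration throughout and stops at an exact optimal plan after a cost-independent number of steps. For $n\times n$ assignment problems with arbitrary real costs, this number is $O(n^4\log^2n)$. A trust-region variant needs $O(n^3\log^3n)$ steps, using Hessians with $O(n)$ nonzeros. For arbitrary rational marginals, preprocessing makes the count polynomial in the dimensions alone.

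## 1 Introduction

Optimal transport (OT) compares two distributions through their cheapest coupling, and many of its uses require that coupling to high accuracy. We study the discrete problem

$$\mathrm{OPT}=\min_{X\ge0}\ \langle C,X\rangle\quad\text{s.t.}\quad \mathcal AX:=(X\mathbf 1,X^\top\mathbf 1)=(a,b).\tag{1}$$

Here $m,n\ge2$, the cost $C\in\mathbb R^{m\times n}$ is nonzero, and $a,b$ are positive probability vectors.

Wu, Liang and Yang [1] proposed PINS, which places a Sinkhorn warm-up and a sparse Newton solver inside an entropic proximal loop with parameter $\eta$. Their main theorem states that the iterates converge to a solution of (1) if the subproblem errors are summable. It leaves two gaps.

(i) *The hypothesis is not derived from the algorithm.* Their error model requires feasible iterates, and a PINS iterate is feasible only if it solves its subproblem exactly. Later criteria admit infeasible iterates, but they impose tolerances that tend to zero.

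(ii) *The work is not bounded.* As the iterates approach the boundary, the Hessian may become exponentially ill-conditioned. The usual local theory then gives no uniform region of convergence for Newton's method.

This raises the following question:

*How many Newton steps does PINS need, and must that number depend on the cost?*

We show that one step per outer iteration suffices, and that the total can be made independent of the cost.

**Algorithm.** We keep the outer loop and warm start of PINS, and specify a sparsification rule and a stopping test whose constants depend only on $m$ and $n$. We also give an adaptive rule for the proximal parameter, computed from a maximum spanning tree of the iterate.

**Theory.** Theorem 4.1 proves linear convergence with one Newton step per outer iteration. It assumes nothing about the errors, uniqueness or nondegeneracy. Theorem 4.2 proves exact termination of the adaptive method after a cost-independent number of steps. Theorem 4.3 improves the dependence on the dimension, using Hessians of linear size. Corollary 4.4 extends exact termination to all rational marginals.

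## 2 Related Works

**Entropic proximal methods.** Tseng and Bertsekas [2] obtained convergence rates for exact entropic proximal steps on linear programs. Inexact versions appear in [3, 4, 5]. The closest successors of [1] are [6] and [7]. Pan, Li, Dai and Yan [6] combine sparse Newton steps with verifiable summable tolerances. They prove convergence, an $O(1/k)$ objective rate when the tolerances decay fast enough, and local quadratic convergence on each fixed subproblem. Hou, Tang and Toh [7] prove R-linear convergence for exact proximal steps and finite termination at a prescribed tolerance. These results do not bound the total number of Newton steps.

**Newton methods and the entropic path.** Newton solvers for entropic OT were developed in [8, 9]. Near a nondegenerate solution, few Newton steps per update are known to suffice for related multiplier and penalty methods [10, 11]. The onset of that regime depends on the conditioning of the instance. Cominetti and San Martín [12] proved exponential convergence of the entropic path. Schmitzer [13] proved a cost-independent stability bound for its dual variables, and Chen et al. [14] analyzed Sinkhorn's algorithm under decreasing regularization. Lemma B.3 contains versions of the results of [12, 13], with a short proof. Lemma B.1 is a form of the classical bound on scaled projections [15].

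**Cost-independent complexity.** The idea of eliminating one arc per cost scale comes from Tardos [16], and its use along a central path from Vavasis and Ye [17]. Matrix scaling has strongly polynomial approximation algorithms based on combinatorial updates [18, 19]. Theorem 4.3 uses the box-constrained Newton method of [20, 21] and the sparsifiers of [22]. To our knowledge, cost-independent bounds on the number of Newton steps were not known for entropic proximal methods.

## 3 Methodology

### 3.1 The Proximal Iteration

Products, quotients, powers, exponentials and logarithms of $m\times n$ matrices are entrywise. We view rows and columns as the nodes of a complete bipartite graph, and entries as its edges. Let $\mathcal V$ be the space of matrices $f\oplus g=(f_i+g_j)_{ij}$. For $v=f\oplus g$, let $\|v\|$ be the largest minus the smallest of the $m+n$ numbers $f_i,-g_j$. This is a norm on $\mathcal V$, and $\|v\|_\infty\le\|v\|$. Fix

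$$\ell=2\min\{m,n\},\qquad r=\frac1{64\ell},\qquad \sigma=\frac r{16\ell},\qquad \rho=\frac\sigma{mn}.$$

Let $D_\phi(X,Y)=\sum_{ij}\big(X_{ij}\log(X_{ij}/Y_{ij})-X_{ij}+Y_{ij}\big)$. Starting from $X^0>0$, outer iteration $k$ approximately minimizes $\langle C,X\rangle+\eta_kD_\phi(X,X^k)$ over feasible plans. Write $t_k=1/\eta_k$ and $\beta_k=\sum_{j<k}t_j$. The inner solver works with dual variables $(f,g)$, or equivalently with

$$Y=X^k\exp\big(t_k(f\oplus g-C)\big).\tag{2}$$

Its final values are denoted $(f^{k+1},g^{k+1})$ and $X^{k+1}$. As in [1], the *standard warm start* is $(f,g)=(f^k,g^k)$.

### 3.2 The Inner Solver

**Sparsification.** Take a maximum-weight spanning tree $\mathcal T$ of $Y$. Obtain $\hat Y$ from $Y$ by zeroing each entry $Y_{ij}$ that is less than $\rho$ times the smallest entry on the tree path from $i$ to $j$. All tree entries are retained. The sparse Newton direction is the unique $d\in\mathcal V$ with

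$$\mathcal A(\hat Yd)=(a,b)-\mathcal AY.\tag{3}$$

This is the dual Newton system with the Hessian built from $\hat Y$, written in terms of $d=t_k(\Delta f\oplus\Delta g)$.

> **Algorithm 1: Inner solver of PINS.**
> 1. Form $Y$ by (2) and apply any number $T_1\ge0$ of Sinkhorn sweeps.
> 2. Compute $d$ from (3).
> 3. If $\|d\|\le2r$, return $X^{k+1}=Ye^d$ and $Z^{k+1}=Y+\hat Yd$.
> 4. Otherwise set $Y\leftarrow Ye^{\alpha d}$, with $\alpha$ chosen by Armijo backtracking on the dual objective, and go to line 2.

The matrix $Z^{k+1}$ is only an output. The next proximal center is $X^{k+1}$.

### 3.3 Adaptive PINS

The adaptive rule takes a long step when the retained entries nearly satisfy complementary slackness.

> **Algorithm 2: Adaptive PINS with growth parameter $\vartheta\in(0,1]$.**
> Set $X^0=ab^\top$. For $k=0,1,\dots$:
> 1. Compute the tree $\mathcal T$ of $X^k$ and $W=\hat X^k$. Find $(\bar f,\bar g)$ such that $\bar C=C-\bar f\oplus\bar g$ vanishes on $\mathcal T$.
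> 2. Set $\gamma_k=\max\{|\bar C_{ij}|:W_{ij}>0\text{ or }\bar C_{ij}<0\}$.
> 3. If $\gamma_k=0$, solve $\mathcal A(Wd)=(a,b)-\mathcal AW$ for $d\in\mathcal V$. Return $W(1+d)$ and $(\bar f,\bar g)$.
> 4. If $\sigma/\gamma_k\ge\vartheta\beta_k$, set $t_k=\sigma/\gamma_k$ and start from $(\bar f,\bar g)$ (*long step*). Otherwise set $t_k=\vartheta\beta_k$ and use the standard warm start (*short step*).
> 5. Compute $X^{k+1}$ by the inner solver.

## 4 Theoretical Guarantee

We first treat prescribed proximal parameters and then the adaptive rule.

**Notation.** A *cut* $U$ is a nonempty proper set of nodes. If it consists of rows $I$ and columns $J$, its *imbalance* is $a(I)-b(J)$. Let $\mu>0$ be a lower bound on the absolute values of the nonzero imbalances. For marginals with common denominator $Q$, one can take $\mu=1/Q$. The marginals are *nondegenerate* if no imbalance is zero. Put

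$$\zeta=\log\frac{X^0}{ab^\top},\quad \Lambda=\log\frac{mn}\mu+\|\zeta\|_\infty,\quad B=\ell\Lambda,\quad \theta=\frac\sigma\Lambda,\quad \beta_*=\frac1{2\|C\|_\infty}.$$

Let $X^*$ be the optimal plan that minimizes $D_\phi(\cdot,X^0)$.

### 4.1 Global convergence with one Newton step

**Theorem 4.1.** *Run PINS with Algorithm 1 and the standard warm start.*

*(i) Let $\eta_k=\eta>0$, with arbitrary $X^0>0$ and arbitrary initial duals. Every inner loop terminates. For all $k\ge1/\theta=2^{10}\ell^2\Lambda$, it takes exactly one Newton step.*

*(ii) Let $X^0>0$ be feasible, let the initial duals be zero, and let*
$$t_k=\min\{1/\eta,\ \theta\max\{\beta_k,\beta_*\}\},$$
*where $\eta\ge0$ and $1/0=\infty$. Every inner loop takes exactly one Newton step.*

*In both cases, $X^k$ converges R-linearly to $X^*$, and $f^k\oplus g^k$ converges R-linearly to a dual optimum of (1). For every $k\ge1$, the plan $Z^k$ is feasible and*

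$$\langle C,Z^k\rangle-\mathrm{OPT}\le 2D_\phi(X^*,X^0)/\beta_k.\tag{4}$$

*For Lebesgue-almost every $C$, the matrices $\hat Y$ have at most $2(m+n-1)$ nonzeros for all large $k$.*

*Proof sketch.* In the norm $\|\cdot\|$, Newton's method contracts within distance $r$ of the subproblem solution, however ill-conditioned the Hessian is. The logarithm of the entropic path stays within distance $B$ of a straight line, whatever the cost. The standard warm start extrapolates this logarithm linearly. It therefore lands in the Newton region once $t_k\le\theta\max\{\beta_k,\beta_*\}$. The full proof is in Appendix B. ∎

The tolerance in Algorithm 1 is never tightened, yet the proof shows that the subproblem errors decay geometrically. Their summability is thus a conclusion. In case (i), the algorithm need not know $\mu$. In case (ii) with $\eta>0$, the parameter is eventually equal to $\eta$.

With $\eta=0$ and $X^0=ab^\top$, the sequence $\beta_k$ grows geometrically after $\lceil1/\theta\rceil$ steps, and $D_\phi(X^*,X^0)\le\log\ell$. By (4), a feasible $\varepsilon$-optimal plan is then reached after $O\big(\ell^2\Lambda\log(2+\|C\|_\infty\log(\ell)/\varepsilon)\big)$ Newton steps in total.

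### 4.2 Cost-independent finite termination

The adaptive rule removes both $C$ and $\varepsilon$ from the count.

**Theorem 4.2.** *Let the marginals be nondegenerate. Run Algorithm 2 with $\vartheta=\theta$, using Algorithm 1 as the inner solver. For every real cost matrix, each inner loop takes one Newton step. Exact primal and dual solutions of (1) are returned after $O(mn\,\ell^2\Lambda\log B)$ iterations.*

*Proof sketch.* Long steps also land in the Newton region. An entry is permanently dropped once its optimal reduced cost exceeds $4B/\beta_k$. One iteration brings $\beta_k$ to within a polynomial factor of the value at which the next entry is eliminated. Geometric growth covers the remaining factor. The full proof is in Appendix C. ∎

A trust region allows $\beta_k$ to double at every outer iteration. It also permits a Hessian of linear size from the first iteration on, for every cost.

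**Theorem 4.3.** *Let the marginals be nondegenerate. Run Algorithm 2 with $\vartheta=1$ and the trust-region inner solver (12). For every real cost matrix, it returns exact primal and dual solutions after $O(mn\log B)$ outer iterations. Each takes $O(\ell\Lambda^2)$ trust-region steps, and each Hessian is built from a matrix with at most $4(m+n-1)$ nonzeros.*

*Proof sketch.* The warm start is within distance $5B$ of the subproblem solution. Each step reduces the dual gap by a factor $1-\Omega(1/B)$. The full proof is in Appendix D. ∎

**Corollary 4.4.** *Let $a,b$ be any positive rational marginals with common denominator $Q$, and let $C$ be real. One run of either method, on modified marginals, yields exact primal and dual solutions of (1), with*

$$\Lambda=O\big(\min\{\log(mnQ),\,(m+n)^3\}\big).$$

*In particular, $O((m+n)^7\log(m+n))$ Newton steps always suffice. For $n\times n$ assignment problems, $O(n^4\log^2n)$ Newton steps or $O(n^3\log^3n)$ trust-region steps suffice.*

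The proof is in Appendix E.

## 5 Conclusion

PINS converges linearly without any hypothesis on its errors, and one sparse Newton step per proximal iteration is enough. Both the size of the Newton region and the deviation of the entropic path from a line can be bounded independently of the cost. An adaptive proximal parameter turns these bounds into exact termination after a cost-independent number of steps.

## Appendix A: Limitations

We count steps in exact real arithmetic with exponentials and logarithms. We do not analyze bit complexity and report no experiments. The constants are conservative, and we do not claim that the exponents are optimal. In Theorem 4.1(i), the work in the first $1/\theta$ iterations may depend on the cost. The results concern PINS and do not improve on the running times of combinatorial algorithms such as [23].

## Appendix B: Proof of Theorem 4.1

For a cut $U$, let $s^U_{ij}=1_{i\in U}-1_{j\in U}$, and let $\partial U$ be the support of $s^U$. Write $W(\partial U)$ for the sum of the entries of $W$ on $\partial U$. Since $s^U\in\mathcal V=(\ker\mathcal A)^\perp$, the number $\langle s^U,W\rangle$ depends only on $\mathcal AW$. For a feasible plan, it is the imbalance of $U$.

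Suppose that $W\ge0$ and that its support connects all nodes. Let $\Pi_W\xi$ be the unique $v\in\mathcal V$ with $\mathcal A(Wv)=\mathcal A(W\xi)$. This is the $W$-weighted least-squares projection onto $\mathcal V$. For a spanning tree, $\Pi_{\mathcal T}$ uses the indicator of $\mathcal T$ as the weight.

For $Y>0$, Sinkhorn's scaling theorem gives a unique $h(Y)\in\mathcal V$ such that $Ye^{-h(Y)}$ is feasible. For $Y$ as in (2), this feasible matrix is the exact subproblem solution. Note that $h(Ye^v)=h(Y)+v$ for $v\in\mathcal V$.

**Lemma B.1.** *Let $W$ be as above and $v\in\mathcal V$. If $|\langle s^U,Wv\rangle|\le\lambda W(\partial U)$ for every cut, then $\|v\|\le\ell\lambda$. In particular, $\|\Pi_W\xi\|\le\ell\max_{W_{ij}>0}|\xi_{ij}|$.*

*Proof.* Write $v_{ij}=p_i-p_j$ for a function $p$ on the nodes. For $\tau\in[\min p,\max p)$, take $U=\{p>\tau\}$. Then
$$\langle s^U,Wv\rangle=\sum_{\partial U}W_{ij}|v_{ij}|,\qquad W(\partial U)>0.$$
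Hence some edge of $\partial U$ has $|v_{ij}|\le\lambda$. The values of $p$ at both of its ends lie within $\lambda$ of $\tau$, and one end is on the smaller side of the bipartition. So $[\min p,\max p)$ is covered by $\min\{m,n\}$ intervals of length $2\lambda$. The last claim follows from $\langle s^U,W\Pi_W\xi\rangle=\langle s^U,W\xi\rangle$. ∎

If an entry lies in $\partial U$, its tree path contains an edge of $\partial U$. Every dropped entry in $\partial U$ is therefore at most $\rho\hat Y(\partial U)$. Summing gives

$$(Y-\hat Y)(\partial U)\le\sigma\,\hat Y(\partial U).\tag{5}$$

**Lemma B.2.** *Let $Y>0$ and $h=h(Y)$. Let $d$ solve (3), and let $d^\circ$ solve (3) with $Y$ in place of $\hat Y$.*

*(a) A Sinkhorn sweep does not increase $\|h\|$.*

*(b) For every positive feasible $Z$, there is $W>0$ with $h=\Pi_W\log(Y/Z)$.*

*(c) If $\|d^\circ\|\le1/2$, then $\|h+d^\circ\|\le\ell\|d^\circ\|^2$.*

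*(d) If $\|d\|\le2r$, then $\|h+d\|\le r/8$.*

*(e) If $\|h\|\le r$, then $\|h+d\|\le\|h\|/16$ and $\|d\|\le2r$.*

*Proof.* Let $X=Ye^{-h}$.

(a) Write $h_{ij}=p_i-p_j$. Row normalization replaces $p_i$ by $-\log\sum_j(X_{ij}/a_i)e^{-p_j}$, which lies between the extreme column values of $p$. Column normalization is symmetric.

(b) Let $W$ be the entrywise logarithmic mean of $X$ and $Z$, so that $X-Z=W\log(X/Z)$. Both plans are feasible, so $\Pi_W\log(X/Z)=0$. Now apply $\Pi_W$ to $\log(Y/Z)=h+\log(X/Z)$.

(c) The matrix $Z=Y(1+d^\circ)$ is positive and feasible. By (b),
$$h+d^\circ=\Pi_W\big(d^\circ-\log(1+d^\circ)\big).$$
Use Lemma B.1 and $|x-\log(1+x)|\le x^2$ for $|x|\le1/2$.

(d) For every $Y>0$ we have $\mathcal A(\hat Y(d-d^\circ))=\mathcal A((Y-\hat Y)d^\circ)$. By (5) and Lemma B.1,

$$\|d-d^\circ\|\le\ell\sigma\|d^\circ\|\le\|d^\circ\|/64.\tag{6}$$

If $\|d\|\le2r$, then $\|d^\circ\|\le2.1r$. By (c) and (6), $\|h+d\|\le(2.1^2+2.1)r/64\le r/8$.

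(e) Since $X-Y=Y(e^{-h}-1)$, we have $h+d^\circ=\Pi_Y(e^{-h}-1+h)$. Thus $\|h+d^\circ\|\le\ell\|h\|^2\le\|h\|/64$, and $\|d^\circ\|\le2\|h\|$. By (6), $\|h+d\|\le3\|h\|/64$, which gives both claims. ∎

For $\beta\ge0$, let $X(\beta)$ be the feasible scaling of $X^0e^{-\beta C}$. It minimizes $\beta\langle C,X\rangle+D_\phi(X,X^0)$ over feasible plans. It is smooth in $\beta$ by the implicit function theorem.

**Lemma B.3.** *There is $c\ge0$, with $C-c\in\mathcal V$ a dual optimum, such that*

$$\log X(\beta)=\zeta-\beta c+w(\beta),\qquad w(\beta)\in\mathcal V,\qquad\|w(\beta)\|\le B.\tag{7}$$

*For $0\le\beta<\tilde\beta$,*

$$\|w(\tilde\beta)-w(\beta)\|\le\frac{2B(\tilde\beta-\beta)}{\max\{\tilde\beta,\beta_*\}}.\tag{8}$$

*As $\beta\to\infty$, both $w(\beta)$ and $X(\beta)$ converge exponentially fast, the latter to $X^*$.*

*Proof.* Write $X=X(\beta)$ and $y=\log X-\zeta$. Then $y+\beta C\in\mathcal V$, so $v=y-\beta y'\in\mathcal V$. Differentiating the constraints gives $\mathcal A(Xy')=0$. For a cut with $M=X(\partial U)$, it follows that

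$$\langle s^U,Xv\rangle=\langle s^U,X\log(X/M)\rangle+\langle s^U,X\rangle\log M-\langle s^U,X\zeta\rangle.$$

The first term has absolute value at most $M\log(mn)$, by the entropy bound for the probability vector $X/M$ on $\partial U$. The second vanishes if the imbalance is zero. Otherwise $\mu\le|\langle s^U,X\rangle|\le M\le1$, and its absolute value is at most $M\log(1/\mu)$. The third has absolute value at most $M\|\zeta\|_\infty$. Lemma B.1 now gives $\|v\|\le B$.

For $\beta>0$, put $u=C+y/\beta\in\mathcal V$. Then $u'=-v/\beta^2$, so
$$\|u(\tilde\beta)-u(\beta)\|\le B(1/\beta-1/\tilde\beta).$$
Thus $u$ has a limit $u_\infty$, and (7) holds with $c=C-u_\infty$ and $w=\beta(u-u_\infty)$. The identity

$$w(\tilde\beta)-w(\beta)=\beta\big(u(\tilde\beta)-u(\beta)\big)+(\tilde\beta-\beta)\big(u(\tilde\beta)-u_\infty\big)$$

bounds the left side of (8) by $2B(\tilde\beta-\beta)/\tilde\beta$. These bounds extend to $\beta=0$ by continuity.

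By (7) and feasibility, $c$ is nonnegative and has a zero in every row and column. Given $(i,j)$, choose $i',j'$ with $c_{ij'}=c_{i'j}=0$. Then
$$c_{ij}\le c_{ij}+c_{i'j'}=C_{ij}+C_{i'j'}-C_{ij'}-C_{i'j}\le4\|C\|_\infty.$$
Since $w'=y'+c\in\mathcal V$ and $\Pi_Xy'=0$, we have $w'=\Pi_Xc$. Hence $\|w'\|\le4\ell\|C\|_\infty\le2B/\beta_*$, which completes (8).

For a cut $U$, let $c_U=\min_{\partial U}c$. If $c_U>0$, then $X(\partial U)\to0$, so the imbalance is zero. In all cases, therefore,
$$\langle s^U,Xw'\rangle=\langle s^U,X(c-c_U)\rangle.$$
By (7), $X_{ij}/X(\partial U)$ decays exponentially for each edge of $\partial U$ with $c_{ij}>c_U$. Lemma B.1 gives $\|w'\|=O(e^{-\delta\beta})$ for some $\delta>0$.

It follows that $w$ and $X$ converge exponentially fast. The limit plan is feasible and has support $\{c=0\}$. By complementary slackness, it and $u_\infty$ are optimal. It equals $X^*$ because $D_\phi(X(\beta),X^0)\le D_\phi(X^*,X^0)$ for every $\beta$. ∎

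Telescoping (2), as in [7, eq. (3.10)], shows that $X^k$ is a diagonal scaling of $X^0e^{-\beta_kC}$, whatever the inner errors. With $h_k=h(X^k)$ and $w_k=w(\beta_k)$, we obtain

$$\log X^k=\zeta-\beta_kc+w_k+h_k.\tag{9}$$

**Lemma B.4.** *Let $k\ge1$ and $q=t_k/t_{k-1}\le2$. The standard warm start $Y$ satisfies*

$$h(Y)=(1+q)h_k-qh_{k-1}+q(w_k-w_{k-1})-(w_{k+1}-w_k).\tag{10}$$

*If also $\|h_k\|,\|h_{k-1}\|\le r/8$ and $t_k\le\vartheta\max\{\beta_k,\beta_*\}$, then $\|h(Y)\|\le5r/8+4B\vartheta$. For $\vartheta=\theta$, this is less than $r$.*

*Proof.* We have $Y=X^k(X^k/X^{k-1})^q$, and its feasible scaling is $X(\beta_{k+1})$. So (7) and (9) give (10). By (8), each of the last two terms of (10) has norm at most $2Bt_k/\max\{\beta_k,\beta_*\}$. Finally, $4B\theta=r/4$. ∎

**Proof of Theorem 4.1.**

*Termination of the inner loop.* Let $X$ be the exact subproblem solution. The dual gap, divided by $\eta_k$, is

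$$F(h)=\langle X,e^h-1-h\rangle,\qquad h=h(Y).\tag{11}$$

This function is smooth, nonnegative and coercive on $\mathcal V$. Its derivative along $d$ is $-\langle\hat Y,d^2\rangle$. On a sublevel set, the entries of $Y$ are bounded above and away from zero. Since $\hat Y$ retains a spanning tree, the forms $v\mapsto\langle\hat Y,v^2\rangle$ are uniformly positive definite there, and the directions are bounded. Each Armijo step thus decreases $F$ by at least a fixed positive multiple of $\|d\|^2$. Hence $\|d\|>2r$ can occur only finitely often. By Lemma B.2(d), $\|h_k\|\le r/8$ for all $k\ge1$.

*One Newton step.* By Lemma B.2(a) and (e), it suffices to show that the warm start has $\|h(Y)\|\le r$.

In case (i), $q=1$ and $t_k=\beta_k/k\le\theta\beta_k$ for $k\ge1/\theta$. So Lemma B.4 applies.

In case (ii), $h_0=0$. At $k=0$, Lemma B.2(b) with $Z=X^0$ gives $\|h(Y)\|\le\ell t_0\|C\|_\infty\le\ell\theta/2\le r$. The quantity $\max\{\beta_k,\beta_*\}$ grows by at most a factor $1+\theta$ per iteration. Thus $q\le1+\theta$, and Lemma B.4 applies for all $k\ge1$.

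*Linear convergence.* For all large $k$, Lemma B.2(a),(e), equation (10) and Lemma B.3 give

$$\|h_{k+1}\|\le\tfrac3{16}\|h_k\|+\tfrac2{16}\|h_{k-1}\|+O(e^{-\delta\beta_{k-1}}).$$

Since $\beta_k\ge kt_0$, the sequence $h_k$ tends to zero R-linearly. Therefore $X^k=X(\beta_k)e^{h_k}\to X^*$ R-linearly. The duals converge R-linearly to $C-c$, because $\eta_k\le\eta_0$ and
$$f^{k+1}\oplus g^{k+1}=C-c+\eta_k(w_{k+1}-w_k+h_{k+1}-h_k).$$

*The feasible plans.* By (3), $\mathcal AZ^{k+1}=(a,b)$. At the last Newton step, $Y=X(\beta_{k+1})e^{h_{k+1}-d}$. Hence $0<Z^{k+1}\le(1+2r)Y\le2X(\beta_{k+1})$. Using $c\ge0$ and the minimizing property of $X(\beta_k)$,

$$\langle C,Z^k\rangle-\mathrm{OPT}=\langle c,Z^k\rangle\le2\langle c,X(\beta_k)\rangle\le2D_\phi(X^*,X^0)/\beta_k.$$

*Sparsity.* Since $\mathcal T$ is a maximum spanning tree, each retained entry lies between $\rho$ and $1$ times some tree entry. Also, $\log Y+\beta_{k+1}c$ stays bounded. So for large $k$, the matrix $c$ takes at most $m+n-1$ values on the retained set $E$. The restriction $C|_E$ then lies in a subspace of dimension at most $2(m+n-1)$, spanned by $\mathcal V|_E$ and the indicators of a partition of $E$. There are finitely many sets and partitions. Those with $|E|>2(m+n-1)$ account for a null set of costs. ∎

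**Remark B.5.** In case (ii), the one-step and convergence claims use $d$ only through the bound $\|d-d^\circ\|\le\|d^\circ\|/64$. They therefore allow truncated conjugate gradients of that accuracy.

They also cover the sparsifier of [1], which keeps the full diagonal, provided it drops only entries below $\rho\min_{\mathcal T}Y$. Let $G\ne0$ be the dropped part, let $(x,z)$ solve the resulting system, and put $d=x\oplus z$. Subtracting the sum of the column equations from the sum of the row equations gives $\sum G_{ij}(x_i-z_j)=0$. Thus $0$ lies between the extreme values of the $x_i,-z_j$, and $\|(x,z)\|_\infty\le\|d\|$. So $\mathcal A(Y(d-d^\circ))=(Gz,G^\top x)$ has $1$-norm at most $2\sigma\|d\|\min_{\mathcal T}Y$. Lemma B.1 gives $\|d-d^\circ\|\le2\ell\sigma\|d\|$, which implies the required bound.

## Appendix C: Proof of Theorem 4.2

In Algorithm 2, $\zeta=0$ and $h_0=0$, and iteration $0$ is never a short step. The two lemmas below hold for any $\vartheta\in(0,1]$ and any inner solver whose output has the form (2).

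**Lemma C.1.** *Suppose $\|h_k\|\le r/8$. If $\gamma_k=0$, the output is an exact primal-dual solution. If iteration $k$ is a long step, its warm start satisfies $\|h(Y)\|\le r$.*

*Proof.* Let $X=X(\beta_k)=X^ke^{-h_k}$. By (5), the $X$-mass of the dropped entries in $\partial U$ is at most

$$e^{r/8}\sigma W(\partial U)\le2\sigma\min\{W(\partial U),X(\partial U)\}.$$

Suppose $\gamma_k=0$. We have
$$|X-W|(\partial U)\le(e^{r/8}-1+2\sigma)W(\partial U)\le rW(\partial U).$$
By Lemma B.1, the solution in line 3 has $\|d\|\le\ell r<1$. Thus $W(1+d)$ is feasible. Moreover, $\bar C$ is nonnegative and vanishes on the support of $W$. Complementary slackness proves optimality.

Now consider a long step. Put $\tilde Y=Xe^{-t_k\bar C}$, so that $Y=\tilde Ye^{h_k}$. On retained entries, $|t_k\bar C|\le\sigma$, so $|\tilde Y-X|\le2\sigma X$. On dropped entries, $t_k\bar C\ge-\sigma$, so $|\tilde Y-X|\le X$. Hence

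$$|\tilde Y-X|(\partial U)\le4\sigma X(\partial U)\le5\sigma\tilde Y(\partial U).$$

By Lemma B.1, the exact Newton direction at $\tilde Y$ has norm at most $5\ell\sigma=5r/16$. Lemma B.2(c) gives $\|h(\tilde Y)\|\le5r/8$. Therefore $\|h(Y)\|\le3r/4$. ∎

**Lemma C.2.** *If the marginals are nondegenerate and $\|h_k\|\le r/8$ throughout, Algorithm 2 stops after $O(mn\,\vartheta^{-1}\log B)$ iterations.*

*Proof.* Nondegeneracy gives $X^k(\partial U)\ge e^{-r/8}\mu$ for every cut. An edge of a maximum spanning tree is a heaviest edge of the cut obtained by deleting it from the tree. Tree entries are therefore at least $e^{-r/8}\mu/(mn)$, and retained entries are at least $\rho$ times this. By (9), every retained entry satisfies

$$\beta_kc_{ij}\le B+r/4+\Lambda+\log(1/\rho)\le B+10\Lambda\le4B.$$

Here we used $1/\rho=2^{10}\ell^2mn\le(mn)^8$ and $\ell\ge4$.

Define
$$\kappa_k=\max\{c_{ij}:\beta_kc_{ij}\le4B\}.$$
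This sequence is nonincreasing, and $c_{ij}\le\kappa_k$ on all retained entries, including $\mathcal T$. Since $C-c\in\mathcal V$, we have $\bar C=c-\Pi_{\mathcal T}c$. Lemma B.1 gives $\|\Pi_{\mathcal T}c\|\le\ell\kappa_k$. Together with $c\ge0$, this implies
$$\gamma_k\le2\ell\kappa_k.$$
In particular, the algorithm stops if $\kappa_k=0$.

If it does not stop at iteration $k$, then $\beta_{k+1}\ge\sigma/\gamma_k\ge\sigma/(2\ell\kappa_k)$. Every later iteration multiplies $\beta$ by at least $1+\vartheta$. Set

$$L=2+\left\lceil\frac{\log(8\ell B/\sigma)}{\log(1+\vartheta)}\right\rceil=O(\vartheta^{-1}\log B).$$

Unless the algorithm has stopped earlier, $\beta_{k+L}\kappa_k>4B$, and so $\kappa_{k+L}<\kappa_k$. The matrix $c$ has at most $mn$ distinct entries, which proves the bound. ∎

**Proof of Theorem 4.2.** We show by induction that $\|h_k\|\le r/8$. At a long step, Lemma C.1 gives $\|h(Y)\|\le r$. At a short step, the inequality $t_{k-1}\ge\vartheta\beta_{k-1}$ gives
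$$t_k=\vartheta(\beta_{k-1}+t_{k-1})\le2t_{k-1}.$$
So Lemma B.4 gives $\|h(Y)\|\le r$ as well.

In both cases, Lemma B.2(a),(e) shows that the first Newton direction passes the test and that $\|h_{k+1}\|\le r/16$. Lemmas C.1 and C.2, with $\vartheta^{-1}=2^{10}\ell^2\Lambda$, finish the proof. ∎

## Appendix D: Proof of Theorem 4.3

We use the theorem of Batson, Spielman and Srivastava [22] with their parameter equal to $4$. For every $Y>0$, it constructs in polynomial time a matrix $H\ge0$ with at most $4(m+n-1)$ nonzeros such that

$$\langle Y,v^2\rangle\le\langle H,v^2\rangle\le9\langle Y,v^2\rangle\qquad\text{for all }v\in\mathcal V.$$

**The inner solver.** Put $R=5B$ and $\varepsilon_0=\mu\sigma^2/(mn)$. Apply one Sinkhorn sweep to the warm start and call the result $Y_0$. Starting from $Y=Y_0$, repeat the following $T_2=\lceil54R\log(R/\varepsilon_0)\rceil=O(\ell\Lambda^2)$ times. Build $H$ from the current $Y$ and set $Y\leftarrow Ye^d$, where $d$ solves

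$$\min_{d\in\mathcal V}\ \langle Y-ab^\top,d\rangle+\langle H,d^2\rangle\quad\text{s.t.}\quad\|d\|\le1,\quad\|\log(Y/Y_0)+d\|\le R.\tag{12}$$

Return $X^{k+1}=Y$.

**Proof of Theorem 4.3.** By Lemmas C.1 and C.2, it suffices to maintain $\|h_k\|\le r/8$. Assume this up to index $k$. As in Appendix C, Lemmas C.1, B.4 and B.2(a) give $\|h(Y_0)\|\le5r/8+4B\le R$.

Let $X=X(\beta_{k+1})$, and let $F$ be as in (11). Since $Y_0$ has total mass one, $F(h(Y_0))=-\langle X,h(Y_0)\rangle\le R$.

At every inner iterate, $h=h(Y)$ has norm at most $2R$. For $d\in\mathcal V$,
$$F(h+d)-F(h)=\langle Y-ab^\top,d\rangle+\langle Y,e^d-1-d\rangle.$$
We have $x^2/3\le e^x-1-x\le x^2$ on $[-1,1]$. So the objective of (12) bounds $F(h+d)-F(h)$ from above for every admissible $d$.

Let $\xi=-h/(2R)$, so that $\|\xi\|\le1$. Convexity of $F$ and $F(0)=0$ give

$$\langle Y-ab^\top,\xi\rangle+\tfrac13\langle Y,\xi^2\rangle\le F(h+\xi)-F(h)\le-\frac{F(h)}{2R}.$$

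The point $d=\xi/27$ is admissible, because $\log(Y/Y_0)+d$ lies on the segment from $\log(Y/Y_0)$ to $-h(Y_0)$. Its objective value in (12) is at most $1/27$ times the left side above. Each step therefore multiplies $F$ by at most $1-1/(54R)$, and $F(h_{k+1})\le\varepsilon_0$.

By nondegeneracy, a maximum spanning tree $\mathcal T$ of $X$ has all entries at least $\mu/(mn)$. Each entry $x$ of $h_{k+1}$ on this tree thus satisfies $e^x-1-x\le\sigma^2$, which forces $|x|\le2\sigma$. Since $h_{k+1}=\Pi_{\mathcal T}h_{k+1}$, Lemma B.1 gives $\|h_{k+1}\|\le2\ell\sigma=r/8$. ∎

## Appendix E: Proof of Corollary 4.4

Frank and Tardos [24] proved the following. Given $z\in\mathbb Q^N$, one can compute in polynomial time $\tilde z\in\mathbb Z^N$ with $\|\tilde z\|_\infty\le2^{O(N^3)}$ and $\operatorname{sign}\langle\tilde z,s\rangle=\operatorname{sign}\langle z,s\rangle$ for all $s\in\{0,\pm1\}^N$.

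Let $(\tilde a,\tilde b)$ be either this vector for $z=(a,b)$ or the vector $Q(a,b)$, whichever has the smaller sum. Then $\tilde a$ and $\tilde b$ are positive integer vectors with a common sum $\tilde Q$, and every imbalance has its original sign.

Next apply the classical perturbation from the transportation simplex method:

$$a'_i=(m+1)\tilde a_i+1,\qquad b'_j=(m+1)\tilde b_j+m\,1_{j=n}.$$

A cut now has imbalance
$$(m+1)\big(\tilde a(I)-\tilde b(J)\big)+|I|-m1_{n\in J}.$$
Nonzero imbalances keep their signs. A cut with zero original imbalance has $0<|I|<m$, so its new imbalance is nonzero. After normalization, $(a',b')$ is therefore nondegenerate with $\mu=1/((m+1)\tilde Q+m)$. This gives the stated bound on $\Lambda$.

Apply Theorem 4.2 or 4.3 to these marginals. Cancel cycles in the support of the returned plan to obtain a feasible plan supported on a forest inside $\{\bar C=0\}$. By nondegeneracy, this forest is a spanning tree.

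The flow on a tree edge $(i,j)$ equals the imbalance of the component containing $i$ after that edge is deleted. It is positive for $(a',b')$, and hence nonnegative for $(a,b)$. The plan on the same tree with marginals $(a,b)$ is thus feasible and complementary to $(\bar f,\bar g)$. Both are optimal for (1). Substituting the bounds on $\Lambda$ into Theorems 4.2 and 4.3 gives the step counts. ∎
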